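# Multi-Stage Information Coverage Maximization in Social Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Information coverage, introduced by Wang et al., counts the nodes that a cascade activates together with those that it merely informs. Their informed nodes are silent. We ask what remains of the theory when informed nodes also affect their neighbours. For two states and independent thresholds, Mossel and Roch proved that local submodularity implies global submodularity. We show that this fails with three states, and we determine how far it extends. It holds for any number of stages under two conditions: no node can be pushed to a higher stage by the consequences of its own lower stage, and the thresholds have a joint density that is nonincreasing in each coordinate. Every dependence pattern that violates the first condition admits a counterexample, and so does every threshold law that violates the second. Under both conditions, the greedy algorithm attains the optimal ratio $1-1/e$, up to sampling error. Without the first, even the ratio $0.61$ is NP-hard.

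## 1. Introduction

People in a social network usually hear about a product before they adopt it, and many hear about it without adopting it. Most of the algorithmic theory of diffusion ignores this distinction. In the Independent Cascade (IC) model, the Linear Threshold (LT) model and the general threshold model, a node is either active or inactive.

Influence maximization asks for $k$ seeds that maximize the expected number of active nodes [Kempe et al. 2003]. Its main structural result is the theorem of Mossel and Roch [2010]. If thresholds are independent and uniform, and every node responds submodularly to its neighbours, then the expected spread is submodular. The greedy algorithm therefore has a guarantee throughout this class.

Wang et al. [2015] added a third state. They call an inactive node *informed* if it has an active in-neighbour, give it a value $\lambda\in[0,1]$, and show that the resulting *information coverage* is submodular in the IC and LT models.

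However, their informed nodes change only the objective and have no effect on the process. Real non-adopters pass information on [Banerjee et al. 2013]. Once they do, the process has three states, and the Mossel–Roch theorem does not apply. Splitting each node into an awareness node and an adoption node does not restore the theorem, because the two thresholds belong to one person and are dependent.

We therefore study diffusion with any number of stages and any joint law of thresholds. Our contributions are the following.

- **A local-to-global theorem.** Local submodularity implies global submodularity whenever there is no *promotion path*, meaning a chain of influence from a node's lower stage to its own higher stage, and the joint threshold density is nonincreasing (Theorem 4). In particular, informed nodes may spread awareness on any graph, provided that only active nodes cause adoption.
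- **Exactness.** The first condition characterizes the dependence patterns for which the implication holds. The second characterizes the threshold laws for which it holds, and is new even for two states (Theorem 5).
- **Hardness.** With promotion paths, it is NP-hard to approximate information coverage within $0.61$. If there is background exposure, the gain over that background is NP-hard to approximate within $n^{-1/3+\eta}$. Every threshold law that violates the second condition makes the gain NP-hard to approximate within some constant below $1-1/e$ (Theorems 1–3).
- **An algorithm.** Under the two conditions, the greedy algorithm attains the optimal ratio (Theorem 7).

**Overview.** Section 2 reviews earlier work. Section 3 defines the problem and proves the hardness results and the properties of the objective. Section 4 gives the algorithm, and Section 5 concludes.

## 2. Related Work

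Kempe et al. [2003] conjectured the two-state local-to-global theorem, and Mossel and Roch [2010] proved it by a coupling that reflects the thresholds. Their result also covers independent thresholds with concave distribution functions, and concavity is needed; see also Kagan et al. [2024]. Mixtures of such models are submodular by linearity, and Sadeh et al. [2020] study their sample complexity. Chen et al. [2018] conjectured a version for higher-order differences, which Chen [2026] proved. These results concern two states and thresholds that are independent, or independent within each component of a mixture.

Melnik et al. [2013] analyse the dynamics of multi-stage threshold contagions. Seed selection has been studied in particular models that separate awareness from adoption, such as those of Bhagat et al. [2012] and Lu et al. [2015]. The latter has two interacting products and is submodular only for some parameters. We know of no earlier general criterion for multi-stage threshold models or for dependent thresholds.

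Our main tool expands a marginal gain as a sum over paths. For the LT model, a sum over simple paths with fixed weights is well known [Chen et al. 2010; Goyal et al. 2011]. Our expansion applies to nonlinear rules, and its weights depend on the rest of the cascade. Theorem 1 adapts the partition systems of Feige [1998].

## 3. Problem Formulation

We first define the model and the two conditions. We then show what goes wrong when a condition fails. Finally, we prove submodularity when both hold.

### 3.1 Problem Definition

Let $V$ be a set of $n$ nodes. A *configuration* $x\in\{0,\dots,q\}^V$ gives each node a stage. Stage $0$ is *unaware*, stage $q$ is *active*, and the stages between are *informed*. A *step* is a pair $(v,j)$ with $1\le j\le q$, and $x$ *takes* this step if $x_v\ge j$.

Write $\vee$ and $\wedge$ for the coordinatewise maximum and minimum. A function $f$ of configurations is *submodular* if
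$$f(x\vee y)+f(x\wedge y)\le f(x)+f(y).$$
This imposes no concavity in the stage of a single node. We call $f$ *affine* if it is a constant plus a nonnegative combination of indicators of steps.

**Definition 1. Multi-Stage Threshold Model.** Each node $v$ has monotone *local functions* $f_{v,1}\ge\dots\ge f_{v,q}\ge0$ of the stages of the other nodes. A threshold vector $\theta\in(0,\infty)^V$ is drawn from a law $\mu$. The seeds $S$ start active and all other nodes start unaware. A node $v$ below stage $j$ may move to stage $j$ whenever $\theta_v\le f_{v,j}(x)$. Moves are made until none is available. The model is *locally submodular* if all local functions are submodular.

By monotonicity, the final configuration $X(S)$ does not depend on the order of the moves. *Uniform thresholds* will always mean independent thresholds, uniform on $(0,1]$.

**Definition 2. Multi-Stage Information Coverage Maximization.** For a value function $w$, let $W(S)=\mathbb E\,w(X(S))$. The *information coverage* is the case
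$$w(x)=\#\{\text{active nodes}\}+\lambda\,\#\{\text{informed nodes}\},\qquad \lambda\in[0,1].$$
The problem is to maximize it subject to $|S|\le k$.

This $w$ is monotone and submodular. A model has *background* if some local function is positive at $x=0$. The *gain* of $S$ is $W(S)-W(\emptyset)$. Without background, the gain equals the coverage.

The setting of Wang et al. has $q=2$ and uniform thresholds. There $f_{v,2}$ is the usual threshold function of the IC or LT model [Kempe et al. 2003], and $f_{v,1}$ indicates whether $v$ has an active in-neighbour.

**Definition 3. Pattern and Promotion Path.** A *pattern* $D$ is a directed graph on the steps, whose arcs join steps of different nodes. It must be *closed*: an arc $s\to(v,j)$ implies the arcs $s\to(v,j')$ for $1\le j'<j$. A model *follows* $D$ if $f_{v,j}(x)$ depends only on which in-neighbours of $(v,j)$ are taken in $x$. A *promotion path* is a directed path from some $(v,i)$ to $(v,j)$ with $i<j$.

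Closure says that whatever may activate a node may also inform it. There is no promotion path if $q=1$, if the network is acyclic, or if no arc leads from a lower stage to a higher one.

The last case is already not a direct consequence of the two-state theory. Let $a,b$ indicate that two neighbours are active, and take $f_{v,1}=(a+b)/2$ and $f_{v,2}=(a\vee b)/2$. Given that $v$ is not active, it is informed with probability $ab$, which is not submodular.

**Definition 4. Decreasing Law.** The law $\mu$ is *decreasing* if it has a density on $(0,\infty)^V$ that is nonincreasing in each coordinate.

Independent thresholds with concave distribution functions have a decreasing law. The class is also closed under conditioning on decreasing events, such as "an earlier campaign with these thresholds reached at least 1000 people".

The class contains more than mixtures of products of decreasing densities. For $A=(0,0.1]$ and $B=(0.5,0.6]$, every such mixture satisfies
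$$\mu(A\times A)+\mu(B\times B)\ge\mu(A\times B)+\mu(B\times A).$$
The uniform law on the triangle $\theta_1+\theta_2\le1$ is decreasing and violates this inequality.

### 3.2 Computational Complexity

All results in this part hold for every $\lambda\in[0,1]$. A node has *pressure* $f$ if all its local functions equal $f$, so that it is either unaware or active. A *source* has pressure $0$. An *audience node* influences no other node. An audience node *copies* a step if its pressure is the indicator of that step. Sources and audience nodes have uniform thresholds, independent of all others.

We use one gadget for each condition.

**Lemma 1 (echo gadget).** *Let $q=2$, with uniform thresholds. Let $u$ have pressure $\mathbf 1[x_v\ge1]$, let $z$ indicate that $u$ is active, and let*
$$f_{v,1}=s+cz,\qquad f_{v,2}=t+cz.$$
*Here $c\ge0$ is a constant, and $s\ge t$ are functions of nodes that $u$ and $v$ cannot affect. If $u$ and $v$ are not seeds, then, given the final values of $s$ and $t$, node $v$ becomes active with probability $\min(1,s,t+c)$.*

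*Proof.* If $\theta_v>s$, neither node moves. Otherwise $v$ reaches stage $1$ and activates $u$. It then ends active exactly when $\theta_v\le t+c$. ∎

For bits $a,b,d$, take $s=((b\vee d)+a)/2$, $t=b/2$ and $c=1/2$. Checking $d=0$ and $d=1$ separately gives
$$\Pr[v\text{ is active}]=\tfrac12\max(d,a+b)=\tfrac12\big((a\vee b\vee d)+ab\big).\tag{1}$$
For $d=1$ this equals $(1+ab)/2$. It is not submodular, although all the local functions are.

**Theorem 1.** *In locally submodular models with three states, uniform thresholds and no background, it is NP-hard to approximate the maximum information coverage within $0.61$.*

*Proof.* We use the following form of label cover [Feige 1998; Barman et al. 2021]. For every $h\ge2$ and $\delta>0$, there is a constant $R$ for which the following problem is NP-hard. We are given a regular $h$-uniform hypergraph, a set of labels, and a projection $\pi_{e,u}$ from labels to $[R]$ for each edge $e$ and vertex $u\in e$. We must distinguish two cases:

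- **Yes:** some labeling makes all $h$ projected labels agree on every edge.
- **No:** under every labeling, at most a $\delta$ fraction of the edges have two vertices whose projected labels agree.

Create a source $(u,\ell)$ for every vertex $u$ and label $\ell$, and let $k$ be the number of vertices. A *table* assigns to each $r\in[R]$ a triple $(\xi_r,i_r,i'_r)\in[4]\times[h]\times[h]$.

For each edge $e=(u_1,\dots,u_h)$ and each table, create a gadget (1). Each of its bits is the OR of the sources that feed it. The source $(u_i,\ell)$, with $r=\pi_{e,u_i}(\ell)$, feeds

- $d$ if $\xi_r\le3$ and $i=i_r$;
- $a$ if $\xi_r=4$ and $i=i_r$;
- $b$ if $\xi_r=4$ and $i=i'_r$.

For a set $S$ of sources, let $\operatorname{val}(S)$ be the average of $\max(d,a+b)$ over all gadgets.

In the Yes case, seed the labeling. In three quarters of the gadgets only $d$ is on, and in the rest $a=b=1$. Thus $\operatorname{val}(S)=5/4$.

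In the No case, fix $\eta>0$ and a set $S$ of at most $k$ sources. Let $m_e$ count the seeds at vertices of $e$. By regularity, the average of $m_e$ is at most $h$. Call $e$ *bad* if two seeds at different vertices of $e$ have the same projection.

At most an $\eta$ fraction of edges have $m_e>h/\eta$. Label each vertex by a random one of its seeds, or arbitrarily if it has none. Each bad edge with $m_e\le h/\eta$ then has two agreeing vertices with probability at least $(\eta/h)^2$. So for $\delta=\eta^3/h^2$, at most a $2\eta$ fraction of edges are bad.

On an edge that is not bad, seeds with equal projections act identically. Under a random table, the $m\le m_e$ distinct projections act independently. Each feeds $d,a,b$ with probabilities $\frac3{4h},\frac1{4h},\frac1{4h}$, and feeds two bits with probability $\frac1{4h^2}$. For fixed $c>0$, the difference $(1-c/h+O(h^{-2}))^m-e^{-cm/h}$ tends to $0$ uniformly in $m$ as $h\to\infty$. By (1), for large $h$ the average value on this edge is at most $\varphi(m/h)+\eta$, where
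$$\varphi(y)=1-e^{-5y/4}+(1-e^{-y/4})^2.$$

The function $\varphi$ is increasing. With $z=e^{-y/4}\in(0,1]$,
$$\varphi''(y)=-\tfrac z{16}(25z^4-4z+2).$$
The bracket is clearly positive for $z\le\frac12$, and is at least $2-\frac78z$ for $z>\frac12$. Hence $\varphi$ is concave. Bad edges have value at most $2$, so Jensen's inequality gives $\operatorname{val}(S)\le\varphi(1)+5\eta$.

Finally, duplicate the gadgets until their number $\Gamma$ is at least $k/\eta$. Let $M$ audience nodes copy the step $(v,2)$ of each gadget, where $M$ is the number of non-audience nodes. A seed that is not a source adds at most $M$ active audience nodes. So the coverage of any seed set is within $2\eta M\Gamma$ of $\frac12M\Gamma$ times the value of its sources. Since $\varphi(1)/(5/4)=0.6099\ldots$, a small $\eta$ proves the theorem. ∎

**Theorem 2.** *In models with three states, uniform thresholds and affine local functions, it is NP-hard to approximate the maximum gain within $n^{-1/3+\eta}$, for every $\eta>0$.*

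*Proof.* Take a set cover instance with $m$ elements, each in some set, and budget $k$. Create a source for each set. Create a node for each element, whose pressure is the number of active sets containing it. Let $b_i$ indicate that element $i$ is active. Then $k$ seeds can make all $b_i=1$ exactly when a cover of size $k$ exists.

Put $\kappa=1/(m+1)$, and let $K$ be an integer exceeding both $2k$ and the number of nodes so far. Build $m$ layers of $K^2$ echo gadgets. Let $y_i$ be the fraction of gadgets in layer $i$ whose node $v$ is active, and put $y_0=\kappa$. In layer $i$ use
$$s=\kappa+y_{i-1},\qquad t=\kappa b_i,\qquad c=i\kappa.$$
Note that $s\ge t$ in every configuration. Add $K^3$ audience nodes with pressure $y_m$.

Given the earlier layers, the unseeded gadgets of layer $i$ succeed independently with probability $\min(\kappa+y_{i-1},\,\kappa(i+b_i))$. The corresponding deterministic recursion has the solution
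$$\bar y_i=\kappa\Big(i+\min_{j\le i}b_j\Big).$$
The recursion is $1$-Lipschitz. In each layer, sampling adds at most $1/(2K)$ to the expected absolute error, and seeds add at most $k/K^2$. Hence $\mathbb E|y_m-\bar y_m|\le m/K$.

There are at most $3mK^2$ non-audience nodes. So every seed set of size at most $k$ has gain within $5mK^2$ of $\kappa K^3\min_i b_i$. The gap between the two cases is $\Omega(K/m^2)$, while $n=\Theta(K^3)$. Take $K$ to be a sufficiently large polynomial in the size of the instance. ∎

**Lemma 2 (box gadget).** *Let $\mu$ be a law on $(0,\infty)^m$ that is not decreasing. There is an acyclic network of $m$ nodes, with threshold law $\mu$, rational affine pressures and input bits $a,b$, whose last node is active with probability*
$$Q(a,b)=c_0+c_1a+c_2b+c_3ab,\qquad c_1,c_2\ge0,\quad c_3>0.$$

*Proof.* We claim that there are a box $B=\prod_i(\alpha_i,\alpha_i+\ell_i]\subset(0,\infty)^m$, a coordinate $i^*$ and a shift $\tau>0$, with all data rational, such that $\mu(B+\tau e_{i^*})>\mu(B)$.

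Suppose not. Approximating endpoints and shifts from the right shows that no nonnegative shift increases the measure of any box. Put
$$\rho_j(\theta)=2^{jm}\mu\big(\theta+(0,2^{-j}]^m\big).$$
Each $\rho_j$ is nonincreasing. Also $\rho_j\le\rho_{j+1}$, because the lowest of the $2^m$ subcubes of a cube has the largest measure. By Fubini's theorem and bounded convergence, $\int_B\rho_j\to\mu(B)$ for every box $B$. So $\sup_j\rho_j$ is a nonincreasing density of $\mu$, a contradiction.

Now give node $i$ the pressure $\alpha_i+\tau a\mathbf 1[i=i^*]+\ell_iz_{i-1}$, where $z_i$ indicates that node $i$ is active and $z_0=b$. Fix $a$ and $\theta$. Changing $b$ changes $z_i$ exactly when it changes $z_{i-1}$ and $\theta_i$ lies in the $i$th side of $B+a\tau e_{i^*}$. Therefore
$$Q(a,1)-Q(a,0)=\mu(B+a\tau e_{i^*}),$$
which gives $c_3>0$. Monotonicity gives $c_1,c_2\ge0$. ∎

**Theorem 3.** *Fix a law $\mu$ that is not decreasing. Consider acyclic two-state models with affine local functions, whose thresholds form independent blocks, each either a single uniform threshold or a block with law $\mu$. For some $\delta>0$, it is NP-hard to approximate the maximum gain within $1-1/e-\delta$.*

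*Proof.* For every $\eta>0$, it is NP-hard to distinguish set systems in which $k$ sets cover all elements from those in which any $k$ sets cover at most a $1-1/e+\eta$ fraction [Feige 1998].

Create set nodes and element nodes as in Theorem 2. For each ordered pair of elements, create equally many box gadgets with those elements as inputs, $\Gamma$ gadgets in all. Let $M$ audience nodes copy the last node of each gadget. If a fraction $y$ of the elements is active, the gain divided by $M\Gamma$ is
$$(c_1+c_2)y+c_3y^2,$$
up to an error that polynomially large $\Gamma$ and $M$ make arbitrarily small. A seeded element activates no more elements than a set containing it. Since $c_3>0$, the ratio of the values at $y=1-1/e$ and $y=1$ is strictly below $1-1/e$. ∎

### 3.3 The Properties of Objective Functions

We now show that the two gadgets describe the only obstacles.

**Theorem 4.** *Suppose that a locally submodular model follows a pattern with no promotion path and has a decreasing threshold law. Then $W$ is monotone and submodular for every monotone submodular $w$.*

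The proof unrolls the diffusion into a circuit and expands the marginal gain of a seed over paths in that circuit. A path contributes when the thresholds of its nodes lie in a certain box. Extra seeds make this box smaller and move it away from the origin.

A *circuit* has a finite set $I$ of inputs and gates $1,\dots,N$. Gate $g$ has an *owner* $o(g)\in V$ and a monotone function $p_g\ge0$ on subsets of $I\sqcup[N]$, which ignores the gates $g,\dots,N$. We require
$$p_g\le p_h\quad\text{whenever } g<h\text{ and }o(g)=o(h).\tag{2}$$
There is also an output function $p_{N+1}$. For $S\subseteq I$, the *run* $Y(S)$ consists of $S$ and the gates that *fire*. Gates are decided in order, and $g$ fires if $\theta_{o(g)}\le p_g(Y(S))$.

**Lemma 3.** *If a model follows a pattern $D$ with no promotion path, there is a circuit with inputs $V$ such that $p_{N+1}(Y(S))=w(X(S))$ for all $S$ and $\theta$. Each function of the circuit is a local function or $w$, composed with a map that sends $\cup$ to $\vee$.*

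*Proof.* Form $D^+$ by adding all arcs $(v,j+1)\to(v,j)$ to $D$. Suppose that $D^+$ has a promotion path, and take a shortest one. It does not start with an added arc, since that arc could be dropped. If it contains an added arc, the first one follows an arc of $D$, and closure replaces these two arcs by one. So the path lies in $D$, a contradiction.

Thus the steps of any one node lie in distinct strongly connected components of $D^+$. In a topological order of the components, its higher stages come first.

Process the components in this order. For a component $C$, sweep through its steps $|C|$ times, making each move that is available. Every sweep either takes a new step of $C$ or changes nothing, so afterwards no move in $C$ is available. A later move newly takes only steps in later components, and none of these is an in-neighbour of $C$. So no move in $C$ becomes available again, and the schedule ends at $X(S)$.

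Create one gate $g$ for each attempt in the schedule, and write its step as $(o(g),j(g))$. Define a configuration $\pi(Y)$ as follows. Its coordinate $v$ is $q$ if the input $v$ is in $Y$. Otherwise it is the largest $j(g)$ among the gates $g\in Y$ owned by $v$, or $0$ if there are none. Put
$$p_g(Y)=f_{o(g),j(g)}\big(\pi(Y\setminus\{g,\dots,N\})\big),\qquad p_{N+1}(Y)=w(\pi(Y)).$$
The run reproduces the schedule. Condition (2) holds because a later gate of the same owner has a lower or equal stage and sees a larger part of $Y$. ∎

*Remark.* In the absence of promotion paths, a single threshold per node loses no generality for independent nodes. Suppose each $v$ independently draws a monotone rule $\phi_v$ from configurations to stages, following $D$. Put $f_{v,j}(x)=\Pr[\phi_v(x)\ge j]$. The same schedule applies. Along any prescribed run, the events that successive gates of $v$ fire are nested, so their individual probabilities determine their joint law. Hence $X(S)$ has the same law as under uniform thresholds.

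Now fix a circuit, a set $S\subseteq I$ and an input $b\notin S$. A *path* is a sequence $P=(g_0,g_1,\dots,g_m)$, where $m\ge0$, $g_0=b$, and $g_1<\dots<g_m$ are gates. We give $b$ position $0$ and put $g_{m+1}=N+1$. For $1\le h\le N+1$, let
$$J_h=\{g_{i-1}:1\le i\le m,\ g_i<h\}.$$
Thus a member of the path becomes visible to the gates that come after its successor. For a set $Z$ and $1\le i\le m+1$, put
$$\alpha_i(Z)=p_{g_i}(Z\cup J_{g_i}),\qquad \beta_i(Z)=p_{g_i}(Z\cup J_{g_i}\cup\{g_{i-1}\}).$$
Call $P$ *pivotal at $Z$* if $\alpha_i(Z)<\theta_{o(g_i)}\le\beta_i(Z)$ for all $1\le i\le m$. Define
$$T_P(Z)=\big(\beta_{m+1}(Z)-\alpha_{m+1}(Z)\big)\,\mathbf 1[P\text{ is pivotal at }Z].$$

The path is *simple* if its gates have distinct owners. In that case let $O$ be the set of these owners, and let
$$K=\{h\in[N]: o(h)=o(g_i)\text{ and }h>g_i\text{ for some }1\le i\le m\}.$$
Define $Z_P=Z_P(S)$ gate by gate through
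$$Z_P=S\cup K\cup\{h\in[N]:o(h)\notin O,\ \theta_{o(h)}\le p_h(Z_P\cup J_h)\}.\tag{3}$$
The set $Z_P(S)$ increases with $S$, and it does not depend on the thresholds of the nodes in $O$.

**Lemma 4 (path formula).** *For every $\theta$,*
$$p_{N+1}(Y(S\cup\{b\}))-p_{N+1}(Y(S))=\sum_{P\text{ simple}}T_P(Z_P(S)).$$

*Proof.* Write $p=p_{N+1}$, and identify a path with its set of members.

*Step 1: a sum over all paths.* For a path $P$ and $g_m<c\le N+1$, define a set $U_P^c$ gate by gate. Its inputs are $S$, and it contains no gate of $P$. Any other gate $h$ belongs to it exactly when
$$\theta_{o(h)}\le\begin{cases}p_h(U_P^c\cup J_h)&\text{if }h<c,\\ p_h(U_P^c\cup P)&\text{if }h\ge c.\end{cases}$$
Put $U_P=U_P^{N+1}$ and
$$\Phi_P=p(U_P^{g_m+1}\cup P)-p\big(U_P\cup(P\setminus\{g_m\})\big).$$
For $P=(b)$, this is the left side of the lemma. Since $J_{N+1}=P\setminus\{g_m\}$, telescoping gives
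$$\Phi_P=\beta_{m+1}(U_P)-\alpha_{m+1}(U_P)+\sum_{c=g_m+1}^{N}\big[p(U_P^c\cup P)-p(U_P^{c+1}\cup P)\big].\tag{4}$$

Fix $c$, and let $P'$ be $P$ extended by $c$. The sets $U_P^c$, $U_P^{c+1}$, $U_P$ and $U_{P'}$ agree on the gates before $c$. The first two also use the same rule after $c$. They therefore coincide unless they differ at $c$, which happens exactly when
$$p_c\big(U_{P'}\cup(P\setminus\{g_m\})\big)<\theta_{o(c)}\le p_c(U_{P'}\cup P).\tag{5}$$
If (5) holds, then $U_P^{c+1}=U_{P'}$ and $U_P^c=U_{P'}^{c+1}\cup\{c\}$. The bracket in (4) then equals $\Phi_{P'}$.

Moreover, $P'$ is pivotal at $U_{P'}$ exactly when $P$ is pivotal at $U_P$ and (5) holds. Iterating (4) therefore yields
$$\Phi_{(b)}=\sum_PT_P(U_P).$$

*Step 2: removing the dependence on the thresholds of the path.* Suppose that $P$ is pivotal at some set $Z$, and that a gate $h$ has the same owner as $g_i$. By (2) and monotonicity,
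$$\begin{aligned}p_h(Z\cup J_h)&\le\alpha_i(Z)<\theta_{o(h)}&&\text{if }h<g_i,\\ p_h(Z\cup J_h)&\ge\beta_i(Z)\ge\theta_{o(h)}&&\text{if }h>g_i.\end{aligned}\tag{6}$$
If $h=g_l$ with $l>i$, the second line contradicts $\alpha_l(Z)<\theta_{o(g_l)}$. So only simple paths contribute.

Let $P$ be simple. If $P$ is pivotal at $U_P$, then (6) shows that $U_P$ satisfies the recursion (3), so $U_P=Z_P$. If $P$ is pivotal at $Z_P$, then (6) shows that $Z_P$ satisfies the recursion defining $U_P$, so again $U_P=Z_P$. If neither holds, both terms vanish. Hence $T_P(U_P)=T_P(Z_P)$ in every case. ∎

*Proof of Theorem 4.* Monotonicity is clear. Take the circuit of Lemma 3. A map $\pi$ that sends $\cup$ to $\vee$ is monotone, so $\pi(Y\cap Y')\le\pi(Y)\wedge\pi(Y')$. It follows that all the functions $p_g$, including the output, are monotone and submodular.

Let $\rho$ be a nonincreasing density of $\mu$. Fix an input $b$, a simple path $P$ with owners $O$, and the thresholds $\theta_{-O}$ of the other nodes. For $S\subseteq V\setminus\{b\}$, put
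$$a_i(S)=\alpha_i(Z_P(S)),\qquad \ell_i(S)=\beta_i(Z_P(S))-\alpha_i(Z_P(S)).$$
These numbers do not depend on $\theta_O$. As $S$ grows, so does $Z_P(S)$. Thus each $a_i$ is nondecreasing by monotonicity, and each $\ell_i\ge0$ is nonincreasing by submodularity.

Integrating $T_P(Z_P(S))\,\rho(\theta)$ over $\theta_O$ gives
$$\ell_{m+1}(S)\int_0^{\ell_1(S)}\!\!\cdots\!\int_0^{\ell_m(S)}\rho\big(a_1(S)+t_1,\dots,a_m(S)+t_m;\ \theta_{-O}\big)\,dt_m\cdots dt_1 .$$
The prefactor, the domain and the integrand are all nonincreasing in $S$. Integrate over $\theta_{-O}$ and sum over $P$. By Lemma 4, the marginal gain $W(S\cup\{b\})-W(S)$ is nonincreasing in $S$. ∎

Adding sources and audience nodes creates no promotion path and keeps a decreasing law decreasing. In the next theorem, models may contain such extra nodes.

**Theorem 5.** *Fix $\lambda\in[0,1]$.*

*(a) Let $D$ be a pattern. With uniform thresholds, information coverage is submodular in every locally submodular model following $D$ if and only if $D$ has no promotion path.*

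*(b) Let $\mu$ be a law. Information coverage is submodular in every locally submodular two-state model with law $\mu$ if and only if $\mu$ is decreasing.*

*Both statements remain true if background is forbidden.*

*Proof.* Sufficiency is Theorem 4.

For necessity in (a), take a shortest promotion path
$$(v,i)\to s_1\to\dots\to s_m\to(v,j).$$
Here $m\ge1$, since arcs join different nodes. An interior step $(v,l)$ would have $l>i$ or $l<j$, and would give a shorter promotion path. No other node occurs twice: a higher second stage would give a shorter promotion path, and otherwise closure would give a shortcut.

For the node of each interior step, let its local functions up to the stage of that step be the indicator of the preceding step. Let $z$ be the indicator of $s_m$. Take three sources $a,b,d$, and take $s,t,c$ as in (1). Put $f_{v,l}=s+cz$ for $l\le i$, and $f_{v,l}=t+cz$ for $i<l\le j$. Set all remaining local functions to zero.

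By closure, this model follows $D$. As in Lemma 1, the step $(v,j)$ is taken with the probability given in (1). When $d$ is a seed, this is strictly supermodular in $a,b$. If enough audience nodes copy $(v,j)$, the same is true of the coverage.

For necessity in (b), use Lemma 2, replacing each constant $\alpha_i$ by $\alpha_i d$ for a third source $d$. Seed $d$, and let enough audience nodes copy the last node. ∎

A nonincreasing density with uniform marginals on $(0,1]$ is almost everywhere constant in each coordinate on $(0,1]^V$. So when the marginals are uniform, *any* dependence among the thresholds breaks the Mossel–Roch theorem.

The path formula also controls higher differences. Let $\nabla_af(x)=f(x\vee a)-f(x)$. Call $f$ *$r$-alternating* if
$$(-1)^{s+1}\nabla_{a_1}\cdots\nabla_{a_s}f\ge0\qquad\text{for all }1\le s\le r\text{ and all }a_1,\dots,a_s.$$
For set functions this is the AD-$r$ property of Chen et al. [2018]. For two states and influence spread, the next theorem is due to Chen [2026].

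**Theorem 6.** *Suppose that a model follows a pattern with no promotion path, has uniform thresholds, and has local functions with values in $[0,1]$. If the local functions and $w$ are $r$-alternating, then so is $W$.*

*Proof.* Call $\psi$ *$r$-decaying* if $\psi\ge0$ and $-\psi$ is $r$-alternating. Both properties survive composition with maps that preserve joins. We use the identities
$$\nabla_{a\vee a'}f(x)=\nabla_af(x)+\nabla_{a'}f(x\vee a),$$
$$\nabla_a(\psi\chi)(x)=\nabla_a\psi(x)\,\chi(x\vee a)+\psi(x)\,\nabla_a\chi(x).$$
By the first, a set function is $r$-alternating exactly when its single-element differences are $(r-1)$-decaying. By the second and induction on $r$, products of $r$-decaying functions are $r$-decaying.

By Lemma 3, it suffices to prove the statement for circuits whose gate functions take values in $[0,1]$. We use induction on $r$, the case $r=0$ being vacuous. Integrating over $\theta_O$ in Lemma 4 shows that the expected marginal gain of $b$ is
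$$\sum_{P\text{ simple}}\mathbb E\,\psi_P(Z_P(S)),\qquad \psi_P=\prod_{i=1}^{m+1}(\beta_i-\alpha_i).$$
Each $\psi_P$ is $(r-1)$-decaying.

By (3), $Z_P\setminus K$ is the run of a circuit with inputs $I\setminus\{b\}$. Its gates are those owned outside $O$, and its functions are $Z\mapsto p_h(Z\cup K\cup J_h)$. These satisfy (2), because $J_h$ increases with $h$. Apply the induction hypothesis with output $Z\mapsto-\psi_P(Z\cup K)$. Each summand is then $(r-1)$-decaying in $S\subseteq I\setminus\{b\}$. Extending it by zero to sets containing $b$ multiplies it by the decaying function $\mathbf 1[b\notin S]$. This completes the induction. ∎

## 4. Solutions

Theorem 4 makes the greedy method of Nemhauser et al. [1978] available. We assume that we can sample from $\mu$ and evaluate the local functions in polynomial time.

> **Algorithm 1: The Multi-Stage Greedy Algorithm**
>
> **Input:** a model, a budget $k$, an accuracy $\varepsilon$. **Output:** a seed set $S$.
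>
> 1. Draw $\Theta(k^3n^2\varepsilon^{-2}\log n)$ independent threshold vectors. Let $\widehat W(T)$ be the average coverage of $T$ under them.
> 2. Set $S=\emptyset$.
> 3. Repeat $k$ times: add a node $v\notin S$ that maximizes $\widehat W(S\cup\{v\})$.

**Theorem 7.** *Under the hypotheses of Theorem 4, Algorithm 1 runs in time polynomial in the input size and $1/\varepsilon$. With probability at least $1-1/n$, its gain is at least $1-1/e$ times the optimal gain, minus $\varepsilon$. Without background, it is a $(1-1/e-\varepsilon)$-approximation for information coverage. For every $\lambda$, any constant ratio above $1-1/e$ is NP-hard.*

*Proof.* Each simulation makes at most $qn$ moves, which gives the running time. Coverage lies in $[0,n]$. By Hoeffding's inequality and a union bound, with the stated probability $|\widehat W(T)-W(T)|\le\varepsilon/(2k)$ for all $|T|\le k$.

Let $S^*$ be optimal, and let $S_i$ be the set after $i$ rounds. By Theorem 4, some node has marginal gain at least $(W(S^*)-W(S_i))/k$. Hence
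$$W(S^*)-W(S_{i+1})\le(1-1/k)\big(W(S^*)-W(S_i)\big)+\varepsilon/k.$$
Iterating proves the bound on the gain. Without background, $W(\emptyset)=0$ and $W(S^*)\ge1$, which gives the ratio.

For the lower bound, take the set nodes and element nodes of Theorem 3, and let many audience nodes copy each element. This model meets the hypotheses and inherits the gap of Feige [1998]. ∎

## 5. Conclusion

We studied information coverage when informed nodes take part in the diffusion. Local submodularity becomes global for any number of stages if there is no promotion path and the threshold law is decreasing. Each condition is exact, and together they give the greedy algorithm its optimal guarantee.

One question remains open. Theorems 2 and 3 concern the gain over a background. Without background, Theorem 1 rules out the ratio $0.61$ in the presence of promotion paths, but we do not know whether a smaller constant ratio is always attainable.

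## References

- A. Banerjee, A. Chandrasekhar, E. Duflo, and M. Jackson. 2013. The diffusion of microfinance. *Science* 341.
- S. Barman, O. Fawzi, and P. Fermé. 2021. Tight approximation guarantees for concave coverage problems. *STACS*. arXiv:2010.00970.
- S. Bhagat, A. Goyal, and L. Lakshmanan. 2012. Maximizing product adoption in social networks. *WSDM*.
- W. Chen. 2026. The local-to-global AD-k conjecture is resolved. arXiv:2609.16663.
- W. Chen, Q. Li, X. Shan, X. Sun, and J. Zhang. 2018. Higher order monotonicity and submodularity of influence in social networks: from local to global. arXiv:1803.00666.
- W. Chen, Y. Yuan, and L. Zhang. 2010. Scalable influence maximization in social networks under the linear threshold model. *ICDM*.
- U. Feige. 1998. A threshold of ln n for approximating set cover. *J. ACM* 45.
- A. Goyal, W. Lu, and L. Lakshmanan. 2011. SIMPATH: An efficient algorithm for influence maximization under the linear threshold model. *ICDM*.
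- A. Kagan, E. Levina, and J. Zhu. 2024. Flexible modeling of information diffusion on networks with statistical guarantees. arXiv:2411.09100.
- D. Kempe, J. Kleinberg, and É. Tardos. 2003. Maximizing the spread of influence through a social network. *KDD*.
- W. Lu, W. Chen, and L. Lakshmanan. 2015. From competition to complementarity: comparative influence diffusion and maximization. *PVLDB* 9.
- S. Melnik, J. Ward, J. Gleeson, and M. Porter. 2013. Multi-stage complex contagions. *Chaos* 23. arXiv:1111.1596.
- E. Mossel and S. Roch. 2010. Submodularity of influence in social networks: from local to global. *SIAM J. Comput.* 39.
- G. Nemhauser, L. Wolsey, and M. Fisher. 1978. An analysis of approximations for maximizing submodular set functions I. *Math. Programming* 14.
- G. Sadeh, E. Cohen, and H. Kaplan. 2020. Sample complexity bounds for influence maximization. *ITCS*. arXiv:1907.13301.
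- Z. Wang, E. Chen, Q. Liu, Y. Yang, Y. Ge, and B. Chang. 2015. Information coverage maximization in social networks. arXiv:1510.03822.
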